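# Independent Rounding That Reveals Only the Sum: Optimal Error K/4 + (π/2 + o(1))√K

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedSSA rounds sketched model updates to integers so that they can be added under encryption. Its sketch is additive in expectation, but the distribution of the aggregate depends on more than the sum of the updates. We ask what it costs to remove this dependence exactly. We consider $K$ clients that encode arbitrary real numbers as integers, using possibly different rules, independent private coins and any public randomness. The server estimates the real sum by the integer sum plus a public offset. We prove that the least worst-case mean squared error at which the integer sum reveals only the real sum is $K/4+(\pi/2)\sqrt K+O(K^{1/4})$. The leading term is the worst-case error of the stochastic rounding that FedSSA already uses. With up to $t$ colluding or absent clients, the optimum is $K/4+\frac12\sqrt{\kappa_{t+1}K}+O((t+1)^{3/4}K^{1/4})$. Here $\kappa_\tau$ is the value of an extremal problem for characteristic functions and lies between $3\pi^2\tau/4$ and $\pi^2\tau$.**

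## I. INTRODUCTION

Secure aggregation [2] and additive homomorphic encryption disclose a sum of integers and hide the summands. Model updates in federated learning are real vectors, so a rounding step comes first. In FedSSA [1], this step is part of QSRHT Sketch, which rotates an update, rounds it stochastically and samples its coordinates. Theorem 2 of [1] shows that the sketch is *additive in expectation*.

Privacy calls for more. The server sees a sample of the aggregate, and the law of that sample may depend on how the total is divided among the clients. Encryption cannot hide this information, because it is contained in the decrypted output. We therefore ask: **can QSRHT Sketch be additive in distribution while keeping essentially its present error bound?**

Earlier techniques give exact privacy at a constant-factor loss. Vatedka, Kashyap and Thangaraj [3] obtain perfect secrecy at a relay by sampling band-limited densities on lattices. Applying their device at each of $K$ clients gives error $K$, against $K/4$ for stochastic rounding. We know of no better exact guarantee in the literature.

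We show that the factor of four disappears as $K$ grows, provided that clients take different roles. A few clients erase the high frequencies of the aggregate's distribution. The others hide their inputs only on the remaining narrow band, which costs very little. Our contributions are as follows.

- We construct an unbiased quantizer whose error has an input-independent characteristic function on a narrow band $[-a,a]$, with variance at most $1/4+a^2/16+O(a^3)$ (Theorem 1).
- For independent encoders on unbounded real inputs, we determine the optimal error to second order when $t=o(K)$ clients collude (Theorem 2). The lower bound allows bias and public randomness.
- We evaluate the second-order constant for $t=0$ and bound it within a factor $2/\sqrt3$ for every $t$. For $t\ge1$, the natural design with $t+1$ copies of the best eraser is strictly suboptimal (Theorem 3).

## II. BACKGROUND AND MOTIVATION

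### A. QSRHT Sketch

Let $\mathbf H$ be the normalized $d\times d$ Walsh–Hadamard matrix and $\mathbf D$ a diagonal matrix of random signs. Let $\mathbf R$ sample $m$ coordinates with replacement. With scaling factor $\alpha$, the operations of [1] are
$$Comp(\mathbf g)=\mathbf R\,\mathcal Q(\alpha\mathbf{HDg}),\qquad Decomp(\mathbf h)=\tfrac{d}{m\alpha}\mathbf{DHR}^T\mathbf h .$$
Here $\mathcal Q$ rounds each coordinate, independently and without bias, to one of its two neighboring integers. The variance is at most $1/4$ per client and coordinate.

**Leakage from rounding.** Take $K$ even and consider one counter. If all inputs to $\mathcal Q$ are $0$, the aggregate is $0$. If half are $1/2$ and half are $-1/2$, the aggregate is nonzero with probability $1-O(K^{-1/2})$. Thus one counter almost perfectly separates two profiles with the same sum. This is a gap in the formal guarantee; we do not claim a practical attack at the scaling factors used in [1].

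### B. Model

A *scheme* consists of public randomness $\omega$, an offset $c(\omega)$, and measurable randomized encoders $Q_1,\dots,Q_K:\mathbb R\to\mathbb Z$. The encoders may depend on $\omega$, and they are independent given $\omega$. The *error* of the scheme is
$$\sup_{x\in\mathbb R^K}\ \mathbb E\Big(\sum_jQ_j(x_j)+c(\omega)-\sum_jx_j\Big)^2 .$$

**Definition.** Let $0\le t\le K-2$. A scheme is *$t$-private* if, for every $\omega$ and every set $A$ of at least $K-t$ clients, the conditional law of $\sum_{j\in A}Q_j(x_j)$ depends on the inputs only through $\sum_{j\in A}x_j$. We write $V(K,t)$ for the infimum of the error over $t$-private schemes.

If up to $t$ clients collude with the server or drop out, the remaining aggregate can then be simulated exactly from the remaining real sum.

The model treats encrypted addition as a black box. It excludes encoders that use secret correlated randomness, and our lower bound does not apply to them.

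## III. OVERVIEW

### A. Design Goals and Challenges

For a quantizer $Q$, write $\Phi_x(\theta)=\mathbb E\,e^{i\theta(Q(x)-x)}$. We call $Q$ *$a$-flat* if $\Phi_x(\theta)$ is independent of $x$ for $|\theta|\le a$. We call it *silent at $\theta$* if $\Phi_x(\theta)=0$ for all $x$. We have two goals.

- **Low frequencies (G1).** Every client is $a$-flat.
- **High frequencies (G2).** At each $\theta\in(a,\pi]$, at least $t+1$ clients are silent.

Together they imply $t$-privacy. Indeed, the aggregate over $A$ has characteristic function
$$e^{i\theta\sum_{j\in A}x_j}\prod_{j\in A}\Phi_{j,x_j}(\theta).$$
The product is input-independent for $|\theta|\le a$ and zero for $a<|\theta|\le\pi$. These values determine a law on $\mathbb Z$.

**Challenge 1 (C1): Cheap flatness.** Almost all clients pay for G1. Band-limited sampling costs $1/4+\Theta(a)$ per client, which is too much for the optimal second-order term.

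**Challenge 2 (C2): Arbitrary schemes.** A lower bound must allow encoders that vary irregularly with the input, and clients that divide the frequencies among themselves in any pattern.

### B. Our Solution

For C1, we design the error law after multiplying it by a quadratic that vanishes at the two lattice points nearest to zero. In this form, an interpolation identity matches all inputs up to a small residual, which we then cancel exactly.

For C2, we average over integer shifts. Privacy then forces the input to act on each surviving frequency through a character of a finite group. Low error forces that character to be trivial.

For $t=0$, both arguments lead to the excess error $Ka^2/16+\pi^2/a^2$, whose minimum is $(\pi/2)\sqrt K$.

## IV. DESIGN

All implied constants are absolute. We write $\hat f(\theta)=\int f(u)e^{i\theta u}du$, and use the same notation for measures.

### A. Band-Limited Rounding

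Let $B$ have Bohman's density [4]
$$\beta(u)=\frac{4\pi\cos^2(u/2)}{(\pi^2-u^2)^2}.$$
It has mean $0$ and variance $\pi^2$, and $\hat\beta$ vanishes outside $(-1,1)$. For $0<c<2\pi$, define $Q^{(c)}$ by
$$\Pr[Q^{(c)}(x)=n]=c\,\beta(c(n-x)).$$
By Poisson summation, $\Phi_x(\theta)=\hat\beta(\theta/c)$ for $|\theta|\le2\pi-c$. Hence $Q^{(c)}$ is unbiased and $(2\pi-c)$-flat, with variance $\pi^2/c^2$. Using $Q^{(\pi)}$ at every client gives $V(K,t)\le K$.

### B. Flat Rounding

Our first result reduces the cost of flatness from linear to quadratic in $a$.

**Theorem 1.** *Let $M$ be a sufficiently large integer and $a=2\pi/M$. There is an unbiased $a$-flat quantizer $\mathbb R\to\mathbb Z$ whose variance is the same at every input and is at most*
$$\frac14+\frac{a^2}{16}+O(a^3).$$

### C. Erasing the High Frequencies

A *$\tau$-cover* is a finite family of centered real random variables such that, at every $\theta\ge1$, at least $\tau$ of their characteristic functions vanish. Let $\kappa_\tau$ be the infimum of the total variance of a $\tau$-cover.

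Given a $(t+1)$-cover $Z_1,\dots,Z_J$ with $J\le K$, we assign two roles.

- **Erasing clients.** Client $j\le J$ privately samples $Z_j$ and sends $Q^{(\pi)}(x_j+Z_j/a)$.
- **Ordinary clients.** Every other client uses the quantizer of Theorem 1.

On $[-\pi,\pi]$, erasing client $j$ has $\Phi_{j,x}(\theta)=\hat\beta(\theta/\pi)\,\mathbb Ee^{i\theta Z_j/a}$. So G1 and G2 hold, and the roles may be public. For $t=0$, the single variable $Z_1=B$ is a cover.

### D. Analysis

Theorem 2 shows that this design is optimal to second order when $t=o(K)$. Theorem 3 describes the constant. Corollary 4 carries the result over to FedSSA. The proofs are in Appendices A–C.

**Theorem 2.** *In the model of Section II-B, for all $K\ge2$ and $0\le t\le K-2$,*
$$V(K,t)=\frac K4+\frac12\sqrt{\kappa_{t+1}K}+O\big((t+1)^{3/4}K^{1/4}\big).$$
*The upper bound is achieved by unbiased encoders of constant variance, without public randomness.*

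**Theorem 3.** *We have $\kappa_1=\pi^2$, and $\frac34\pi^2\tau\le\kappa_\tau<\pi^2\tau$ for every $\tau\ge2$. In particular,*
$$V(K,0)=\frac K4+\frac\pi2\sqrt K+O(K^{1/4}).$$

**Corollary 4.** *Replace $\mathcal Q$ in QSRHT Sketch by the encoders of Theorem 2, independently in each coordinate. Let $V$ be their total variance. For every choice of hash functions, the law of the aggregated sketch of any $K-t$ or more clients depends only on the sum of their updates. With addition over $\mathbb Z$, the decompressed aggregate $\mathbf g'$ of all clients is unbiased for $\mathbf g=\sum_j\mathbf g_j$, and*
$$\mathbb E\|\mathbf g'-\mathbf g\|^2=\frac{d-1}{m}\|\mathbf g\|^2+\frac{(d+m-1)d}{m\alpha^2}\,V. \tag{1}$$

**Selection of the scaling factor.** For stochastic rounding, (1) holds as an upper bound with $K/4$ in place of $V$. Multiplying $\alpha$ by $\sqrt{4V/K}$ restores that bound. For $t=0$, the multiplier is $1+\pi/\sqrt K+O(K^{-3/4})$.

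**Finite modulus.** Our encoders have unbounded outputs. Reduction modulo $q$ is post-processing of the sum, so it preserves exact privacy. If the real sum is at distance at least $L$ from the wraparound boundary, overflow has probability at most $V/L^2$.

## V. EVALUATION

Our evaluation is analytic. Table I compares worst-case errors for $t=0$.

| Encoders | Reveals only the sum | Error |
|---|---|---|
| Stochastic rounding [1] | no | $K/4$ |
| Independent public subtractive dithers | no | $K/12$ |
| $Q^{(\pi)}$ at every client, following [3] | yes | $K$ |
| Theorem 2 | yes | $K/4+(\pi/2)\sqrt K+O(K^{1/4})$ |

Table I: Error per counter, in squared integer steps.

Exact privacy is asymptotically free relative to the worst-case bound of FedSSA. The further factor of three offered by public dithering is incompatible with it.

**A finite-size bound.** We have not computed the constant in the remainder of Theorem 2. A simpler design gives explicit numbers. For $\tau=t+1\le K/2$ and $a\le\pi$, let $\tau$ clients use $Q^{(a)}$ and the others use $Q^{(2\pi-a)}$. Then G1 and G2 hold, and optimizing $a$ gives
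$$V(K,t)\le\tfrac14\big(\tau^{1/3}+(K-\tau)^{1/3}\big)^3 .$$
For $t=0$ and $K=12,100,1000$, this is about $8.4$, $44.5$ and $332$.

## VI. RELATED WORK

**Privacy of approximate outputs.** Feigenbaum et al. [5] observed that an approximation can reveal more than the exact answer, and introduced functional privacy. Our definition is an exact instance of that requirement. Local encoding followed by one addition is the setting of additive randomized encodings [6], whose robust variant also considers sums over subsets.

**Band-limited noise.** The closest earlier work is [3], which treats two users computing a sum in a finite group. The sampling device of Section IV-A comes from there, and it is related to Widrow's quantization theorems [7]. The identity $\kappa_1=\pi^2$ is Bohman's extremal result [4]; see also [8]. Equation (3) below is a form of the Riesz–Boas interpolation formula [9].

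**Dither and differential privacy.** Nonsubtractive triangular dither makes the first two error moments input-independent at variance $1/4$ [10]. Theorem 1 fixes the characteristic function on a whole interval at almost the same variance. Hegazy et al. [11] obtain exact aggregate error laws after averaging over shared randomness, whereas we condition on all public randomness. Discrete Gaussian noise [12] and locally rounded Gaussian noise [13] have been analyzed for differential privacy. That goal also limits what the sum itself reveals, which our definition does not.

## VII. CONCLUSION

With independent encoders and $o(K)$ colluders, QSRHT Sketch can be made additive in distribution at a vanishing relative increase of its scaling factor. Without collusion, the optimal excess error is $(\pi/2+o(1))\sqrt K$. The exact value of $\kappa_\tau$ for $\tau\ge2$ remains open.

## APPENDIX A: PROOF OF THEOREM 3

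We use Poisson summation in the following form. If $f$ is continuous and integrable and $\hat f$ has compact support, then
$$h\sum_{u\in y+h\mathbb Z}f(u)e^{i\theta u}=\sum_{k\in\mathbb Z}\hat f(\theta+2\pi k/h)\,e^{-2\pi iky/h}. \tag{2}$$
The identity holds for every $y$. Indeed, $f$ equals its convolution with a suitable Schwartz function, so the left side converges uniformly.

**Lemma 1.** *Let $X$ have finite variance and characteristic function $\psi$, and let $\theta>0$.*

*(a) (Bohman) If $\psi$ vanishes on $[\theta,\infty)$, then $\operatorname{Var}X\ge\pi^2/\theta^2$.*

*(b) If zeros of $\psi$ accumulate at $\theta$, then $\operatorname{Var}X\ge3\pi^2/(4\theta^2)$.*

*Proof.* Center $X$. In (a), put $Y=X$. In (b), put $Y=X+B/(2\theta)$ with $B$ independent of $X$, and note that $\psi(\theta)=\psi'(\theta)=\psi''(\theta)=0$ by Taylor's theorem.

In both cases, the characteristic function of $Y$ has compact support and vanishes, with two derivatives, at all nonzero multiples of $\theta$. Let $f$ be the continuous density of $Y$. Apply (2) at frequency zero to $f$ and to $u^2f$, with $h=2\pi/\theta$ and $y=\pi/\theta$. This gives
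$$h\sum f(u)=1,\qquad h\sum u^2f(u)=\mathbb EY^2 .$$
Every node satisfies $|u|\ge\pi/\theta$, so $\mathbb EY^2\ge\pi^2/\theta^2$. In (b), subtract the added variance $\pi^2/(4\theta^2)$. □

*Proof of Theorem 3.* Taking $\tau$ copies of $B$ gives $\kappa_\tau\le\pi^2\tau$. With Lemma 1(a), we get $\kappa_1=\pi^2$.

In any $\tau$-cover, some fixed $\tau$ members have characteristic functions that vanish along a sequence decreasing strictly to $1$. Lemma 1(b) gives $\kappa_\tau\ge3\pi^2\tau/4$.

Since $\kappa_\tau$ is subadditive, it remains to prove $\kappa_2<2\pi^2$. For an integer $n\ge2$, set $h=2\pi/n$ and
$$f(u)=\frac{\cos u+\cos(h/2)}{(u^2-(\pi-h/2)^2)(u^2-(\pi+h/2)^2)}.$$
This function is even, entire of exponential type $1$, and $O(u^{-4})$ on $\mathbb R$. By the Paley–Wiener theorem, $\hat f$ vanishes outside $(-1,1)$.

On the lattice $\pi+h/2+h\mathbb Z$ we have $f\ge0$. Let $A_n$ have probabilities proportional to these samples. By (2), its characteristic function vanishes wherever $\operatorname{dist}(\theta,n\mathbb Z)\ge1$. Its first two moments equal those of $f/\int f$.

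Now apply (2) to $f$, $uf$ and $u^2f$ on $\pi+h/2+2\pi\mathbb Z$. Only the nodes $\pm\pi+h/2$ contribute. Since the mean is zero,
$$\operatorname{Var}A_n=(\pi+h/2)(\pi-h/2)=\pi^2(1-n^{-2}).$$

The family $A_8,A_{10},B/7,B/39$ is a $2$-cover:

- On $[1,7]$, the characteristic functions of $A_8$ and $A_{10}$ vanish.
- On $[7,39]$, that of $B/7$ vanishes. So does that of $A_8$ or $A_{10}$, because distinct even integers differ by at least $2$ and $\operatorname{lcm}(8,10)=40$.
- On $[39,\infty)$, those of $B/7$ and $B/39$ vanish.

The total variance is $\pi^2(2-\frac1{64}-\frac1{100}+\frac1{49}+\frac1{1521})<1.996\,\pi^2$. □

## APPENDIX B: PROOF OF THEOREM 1

Let $\Lambda_s=\mathbb Z+\frac12+s$. For each $s\in[0,\frac12]$ we construct a probability measure $\mu_s$ on $\Lambda_s$. On $[-a,a]$, all the $\hat\mu_s$ will equal one real even function. Reflection then handles $s\in[-\frac12,0)$. On input $x$, the quantizer chooses $s$ with $\Lambda_s=\mathbb Z-x$ and adds to $x$ a sample from $\mu_s$.

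All estimates below are uniform in $s$. We call $s\pm\frac12$ the *central points*.

**Step 1: An interpolation identity.** Choose $y\in[-M/2,0)$ with $\cot(ay/2)=-4s/a$, and put $y_k=y+kM$. Then
$$\sum_{k\in\mathbb Z}\frac{e^{i\theta y_k}}{4y_k^2}=s^2-\frac{is\theta}2+\frac{a^2}{16}-\frac{a|\theta|}8\qquad(|\theta|\le a). \tag{3}$$
At $\theta=0$, this follows from $\sum_k(z+k)^{-2}=\pi^2/\sin^2\pi z$ with $z=y/M$. For $0<\theta\le a$, integrate termwise the Fourier expansion
$$\sum_k\frac{e^{iv(z+k)}}{z+k}=\pi(\cot\pi z+i),\qquad 0<v<2\pi,$$
from $0$ to $M\theta$. Negative $\theta$ follows by conjugation.

**Step 2: Moving the nodes onto the lattice.** For $s>0$ we have $|y|=(2/a)\arctan(a/(4s))$. If $s\in[\frac14,\frac12]$, then
$$\frac1{2s}-a^2\le|y|\le\frac1{2s}\quad\text{and}\quad\frac1{2s}\ge\frac32-s .$$
If $s\le\frac14$, monotonicity gives $|y|\ge2-a^2$. Thus $y'=\min(y,s-\frac32)$ satisfies $|y-y'|\le a^2$.

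Round $y'$ stochastically to $\Lambda_s$. The resulting law is supported at or below $s-\frac32$ and has some variance $v\le\frac14$. Let $n$ be an atom of mass at least $\frac12$. Take $h=1$ if $n+1$ is not central, and $h=3$ otherwise. Move mass $(\frac14-v)/(2h^2)$ from $n$ to each of $n\pm h$.

The new law avoids the central points and has mean $y'$ and variance $\frac14$. Its mass to the right of the central points is at most $\frac1{72}$. Write a sample from it as $y+\xi$. Then
$$|\xi|\le4,\qquad \mathbb E\xi=O(a^2),\qquad \mathbb E\xi^2=\tfrac14+O(a^4). \tag{4}$$

Define the positive measure
$$\lambda=\sum_k\frac{\operatorname{Law}(y_k+\xi)}{4y_k^2}.$$
It is supported on $\Lambda_s$ because $M$ is an integer. It avoids the central points because $|y_k|\ge M/2$ for $k\ne0$. By (3), its mass is $s^2+a^2/16$, and on $[0,a]$,
$$\hat\lambda(\theta)=\Big(s^2-\frac{is\theta}2+\frac{a^2}{16}-\frac{a\theta}8\Big)\,\mathbb Ee^{i\theta\xi}. \tag{5}$$

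**Step 3: A first error law.** Let $P(u)=(u-s)^2-\frac14$. Put $\nu=\lambda/P$ away from the central points. Give $s\pm\frac12$ the masses $w_\pm$ that make the total mass $1$ and the mean $0$. Integrating the two linear factors of $P$ gives
$$w_+=\frac12-s+\int\frac{d\lambda(u)}{s+\frac12-u},\qquad w_-=\frac12+s+\int\frac{d\lambda(u)}{u-s+\frac12}.$$
Both denominators have absolute value at least $1$ on the support of $\lambda$. Hence $w_\pm\ge\frac12\mp s-s^2-a^2/16$. For small $a$, this proves $w_->0$ always, and $w_+>0$ when $s\le\frac14$.

Suppose $s\ge\frac14$. The term $k=0$ of $\lambda$ has mass at least $s^2\ge\frac1{16}$, so the other terms have total mass at most $a^2/16$. At least $\frac{71}{72}$ of the term $k=0$ lies in $[-6,s-\frac32]$. Therefore
$$w_+\ge\frac1{16}\Big(\frac{71}{72}\cdot\frac17-\frac1{72}\Big)-\frac{a^2}{16}=\frac1{126}-\frac{a^2}{16}>0 .$$
So $\nu$ is a centered probability measure with finite variance, and $P\nu=\lambda$.

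**Step 4: Comparison with a common target.** Define
$$\varphi(\theta)=\cos\frac\theta2-\frac{a^2\theta^2}{32}+\frac{a|\theta|^3}{48},\qquad \mathcal L=-\partial_\theta^2+2is\,\partial_\theta+s^2-\frac14 .$$
The identity $P\nu=\lambda$ says that $\mathcal L\hat\nu=\hat\lambda$.

Write $O^*(a^k)$ for a smooth function on $[0,2a]$ whose $l$-th derivative is $O(a^{k-l})$ for $0\le l\le4$. By (4), $\mathbb Ee^{i\theta\xi}=1-\theta^2/8+O^*(a^3)$. Also,
$$\mathcal L\cos(\theta/2)=s^2\cos(\theta/2)-is\sin(\theta/2).$$
Consequently, on $[0,2a]$, both $\mathcal L\varphi$ and the right side of (5) have the form
$$s^2-\frac{s^2\theta^2}8-\frac{is\theta}2+\frac{a^2}{16}-\frac{a\theta}8+O^*(a^3).$$

Let $r$ be the right side of (5) minus $\mathcal L\varphi$. Then $r=O^*(a^3)$, and $r(0)=0$ by direct substitution. Let $\eta$ solve $\mathcal L\eta=r$ on $[0,2a]$ with $\eta(0)=\eta'(0)=0$.

Variation of constants gives $\eta=O(a^5)$ and $\eta'=O(a^4)$. The equation and its first two derivatives then give $\eta=O^*(a^5)$ and $\eta''(0)=0$. Extend $\eta$ by $\eta(-\theta)=\overline{\eta(\theta)}$. The extension is $C^2$, and uniqueness for the differential equation yields
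$$\hat\nu=\varphi+\eta\quad\text{on }[-a,a].$$

**Step 5: Exact cancellation.** Fix a smooth even cutoff $\zeta$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Let $E$ be the real function with $\hat E(\theta)=\zeta(\theta/a)\eta(\theta)$.

Fourier inversion gives $|E|=O(a^6)$. The third derivative of $\hat E$ jumps by $O(a^2)$ at zero, and the fourth is $O(a)$ elsewhere. Four integrations by parts give $u^4|E(u)|=O(a^2)$. Thus
$$|E(u)|=O\big(a^6(1+a|u|)^{-4}\big).$$

Let $p(u)=\frac12\beta(u-\frac\pi2)+\frac12\beta(u+\frac\pi2)$. The two squared cosines in this expression sum to $1$, so $p(u)\ge c(1+|u|)^{-4}$ for some $c>0$. Hence we can choose $\varepsilon=Ca^5$, independent of $s$, with $\varepsilon a\,p(au)\ge|E(u)|$ for all $u$. Set
$$\mu_s(u)=\frac{\nu(u)-E(u)+\varepsilon a\,p(au)}{1+\varepsilon}\ge0\qquad(u\in\Lambda_s).$$
Since $3a<2\pi$, formula (2) gives
$$\hat\mu_s(\theta)=\frac{\varphi(\theta)+\varepsilon\hat p(\theta/a)}{1+\varepsilon}\qquad(|\theta|\le a).$$
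This function is real, even and independent of $s$. Its value and derivatives at zero show that $\mu_s$ has mass $1$, mean $0$, and variance at most $\frac14+\frac{a^2}{16}+O(\varepsilon/a^2)$. □

## APPENDIX C: PROOFS OF THEOREM 2 AND COROLLARY 4

Write $\tau=t+1$, $\kappa=\kappa_\tau$ and $\rho=(\tau/K)^{1/4}$. Theorem 3 gives $\kappa=\Theta(K\rho^4)$, and the claimed remainder is $O(K\rho^3)$.

Section IV-A gives $V(K,t)\le K$, and Lemma 2 below gives $V(K,t)\ge K/4$. These bounds prove Theorem 2 when $\rho$ exceeds any fixed constant. We may therefore take $\rho$ small in Parts A and C.

### A. Upper Bound

Let $a_*=2(\kappa/K)^{1/4}$, $M=\lceil2\pi/a_*\rceil$ and $a=2\pi/M$. Then $a=a_*(1+O(\rho))$.

Take a $\tau$-cover of total variance at most $\kappa+\tau a$. A centered variable of variance $v$ has characteristic function $\psi$ with
$$\operatorname{Re}\psi(\theta)\ge1-v\theta^2/2. \tag{6}$$
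Thus members of variance below $a$ contribute no zeros in $[0,a^{-1/2}]$. Discard them and add $\tau$ copies of $\sqrt a\,B$.

The result is a $\tau$-cover of total variance $\kappa+O(\tau a)$ and size $J=O(\tau/a)=O(K\rho^3)\le K$. The scheme of Section IV-C has error at most
$$\frac{\kappa+O(\tau a)}{a^2}+J+K\Big(\frac14+\frac{a^2}{16}+O(a^3)\Big)=\frac K4+\frac12\sqrt{\kappa K}+O(K\rho^3).\qquad\square$$

### B. Lemmas for the Lower Bound

Lemma 2 reduces any scheme to a periodic one. Lemma 3 describes the frequencies that survive aggregation. Lemma 4 gives the cost of hiding the input at such a frequency. Let $G=\frac1{2K}\mathbb Z/\mathbb Z$.

**Lemma 2.** *Suppose a $t$-private scheme has error $V<\infty$. Then there are centered probability measures $\mu_{j,x}$ on $\mathbb Z-x$, for $1\le j\le K$ and $x\in G$, such that:*

*(a) for $|A|\ge K-t$, the convolution of the $\mu_{j,x_j}$ over $j\in A$ depends only on $\sum_{j\in A}x_j\in G$;*

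*(b) the variance $v_j$ of $\mu_{j,x}$ is independent of $x$, and $v_j\ge\frac14$ and $\sum_jv_j\le V$.*

*Proof.* By Fubini's theorem and privacy, for almost every $\omega$ the conditional error is finite for almost every value of the real sum. Every input of every client occurs in a profile with such a sum. Independent summands of a square-integrable variable are square-integrable. Hence all conditional means $m_j(x)$ and variances $v_j(x)$ are finite.

Privacy gives $m_j(x+h)-m_j(x)=m_l(y+h)-m_l(y)$ for all $j\ne l$ and all $x,y,h$. This common increment is a measurable additive function of $h$. So $m_j(x)=\sigma x+c_j$ with a common slope $\sigma$. The same argument makes each $v_j(x)$ affine, and nonnegativity makes it constant.

The error stays bounded as the sum tends to infinity, so $\sigma=1$ almost surely by Fatou's lemma. Fix such an $\omega$ with total variance at most $V$, and replace $Q_j(x)$ by $Q_j(x-c_j)$. The new scheme is unbiased and $t$-private.

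For $x\in\frac1{2K}\mathbb Z$, put
$$\mu^L_{j,x}=\frac1L\sum_{n=1}^L\operatorname{Law}\big(Q_j(x+n)-x-n\big).$$
If two profiles on $A$ have equal sums, they still do after adding the same integer vector. Averaging over all such vectors in $\{1,\dots,L\}^A$ shows that the two corresponding convolutions of the $\mu^L_{j,x}$ agree.

These measures lie on a fixed discrete set and have bounded second moments. Along a subsequence they all converge in total variation. The limits $\mu_{j,x}$ are centered, and their variances do not exceed the original ones. Since $\|\mu^L_{j,x+1}-\mu^L_{j,x}\|_1\le2/L$, the limits have period $1$ in $x$. This proves (a).

By (a), the increments of the limiting variances define a homomorphism $G\to\mathbb R$, which must be zero. Finally, $\mu_{j,1/2}$ lies on $\mathbb Z+\frac12$, so $v_j\ge\frac14$. □

From now on, $\Phi_{j,x}=\hat\mu_{j,x}$, and silence refers to $x\in G$. Call $\theta$ *exposed* if at most $t$ clients are silent at $\theta$. The exposed set is open and contains $0$.

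**Lemma 3.** *Let $\theta$ be exposed, and let $A$ be the set of clients not silent at $\theta$. There is a character $\chi$ of $G$ such that $\Phi_{j,x}=\chi(x)\Phi_{j,0}$ near $\theta$, for all $j\in A$ and $x\in G$.*

*Proof.* We have $|A|\ge K-t\ge2$, and $\prod_{j\in A}\Phi_{j,x_j}(\theta)\ne0$ for some profile. Any one input can be changed arbitrarily while a second input compensates. By Lemma 2(a) the product is unchanged, so $\Phi_{j,x}(\theta)\ne0$ for all $j\in A$ and $x\in G$.

By continuity, these functions are all nonzero on an interval around $\theta$. On that interval, Lemma 2(a) gives
$$\Phi_{j,x+h}/\Phi_{j,x}=\Phi_{l,y+h}/\Phi_{l,y}\qquad(j\ne l\text{ in }A).$$
At each frequency, the common ratio depends only on $h$, and it is therefore a character of $G$. It varies continuously with the frequency. Since $G$ has finitely many characters, it is constant on the interval. □

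**Lemma 4.** *Let $0<s\le\frac12$ and $0<\theta\le\pi$. Let $\mu$ and $\mu'$ be centered laws on $\Lambda_0$ and $\Lambda_s$, each of variance $\frac14+\delta$. If $\hat\mu=\hat\mu'$ near $\theta$, then*
$$(2+3\theta)\,\delta\ \ge\ \sqrt{s^4+s^2(1-s^2)\sin^2(\theta/2)}-s^2. \tag{7}$$
*In particular:*

*(a) if $s=\frac12$, then $\delta\ge\theta^2/500$;*

*(b) if $\sqrt\theta/2\le s\le\sqrt\theta$, then $\delta\ge\theta^2/16-O(\theta^3)$.*

*Proof.* Let $P(u)=(u-s)^2-\frac14$, $W(u)=1-\cos(\theta u+\gamma)$ and $F=PW$. The integral of $F$ is determined by the first two moments, together with the characteristic function and its first two derivatives at $\theta$. Since $F\ge0$ on $\Lambda_s$,
$$\int F\,d\mu=\int F\,d\mu'\ge0 .$$

Let $\ell$ be the linear interpolant of $F$ at $\pm\frac12$. In divided-difference notation, $F(u)=\ell(u)+(u^2-\frac14)F[-\frac12,\frac12,u]$. The Leibniz rule gives
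$$\begin{aligned}F[-\tfrac12,\tfrac12,u]&=(s^2+s)W[-\tfrac12,\tfrac12,u]-2sW[\tfrac12,u]+W(u)\\&\le\tfrac38\theta^2+\theta+2\le2+3\theta .\end{aligned}$$
On $\Lambda_0$ we have $u^2-\frac14\ge0$. Integrating against $\mu$ yields $0\le\ell(0)+(2+3\theta)\delta$. Moreover,
$$\ell(0)=s^2-s^2\cos(\theta/2)\cos\gamma-s\sin(\theta/2)\sin\gamma .$$
Minimizing over $\gamma$ proves (7).

For $s=\frac12$, the right side of (7) is at least $\frac14\sin^2(\theta/2)\ge\theta^2/(4\pi^2)$, which gives (a). For (b), use $\sqrt{1+z}\ge1+z/2-z^2/8$. The right side is then at least
$$\frac{(1-s^2)\sin^2(\theta/2)}2-\frac{\sin^4(\theta/2)}{8s^2}=\frac{\theta^2}8-O(\theta^3).\qquad\square$$

### C. Lower Bound

Apply Lemma 2, and put $\delta_j=v_j-\frac14\ge0$ and $\Delta=\sum_j\delta_j$. Since $\frac12\sqrt{\kappa K}\le\frac\pi2K\rho^2$, we may assume $\Delta\le2K\rho^2$.

**Only low frequencies are exposed.** Let $\theta\in(0,\pi]$ be exposed, with $A$ and $\chi$ as in Lemma 3. For small $\rho$, we have $|A|\ge K/2$.

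Suppose $\chi$ is nontrivial. For $j\in A$, the mixture $|G|^{-1}\sum_x\mu_{j,x}$ has variance $v_j$, and its characteristic function vanishes near $\theta$. Lemma 1(b) gives $v_j\ge\frac34$. Then $\Delta\ge K/4$, a contradiction.

Thus $\chi$ is trivial. Lemma 4 applies to $\mu_{j,1/2}$ and $\mu_{j,1/2-s}$ for every $j\in A$ and every $s\in(0,\frac12]\cap\frac1{2K}\mathbb Z$. Part (a) gives $\Delta\ge K\theta^2/1000$. Therefore
$$b:=\sup\{\theta\in[0,\pi]:\theta\text{ is exposed}\}$$
satisfies $0<b\le45\rho$.

**The cost of erasing.** Call client $j$ *heavy* if $v_j\ge1/\rho$. A heavy client has $\delta_j\ge1/(2\rho)$, so there are at most $4K\rho^3$ of them.

At each $\theta\in(b,\sqrt\rho\,]$, at least $\tau$ clients are silent, and by (6) all silent clients are heavy. Take the laws $\mu_{j,0}$ of the heavy clients together with $\tau$ copies of $B/\sqrt\rho$. At least $\tau$ of their characteristic functions vanish at every $\theta>b$. By continuity and finiteness of the family, this also holds at $b$.

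Multiplying these variables by $b$ gives a $\tau$-cover. Hence $\sum_{j\text{ heavy}}v_j+\pi^2\tau/\rho\ge\kappa/b^2$, and so
$$\sum_{j\text{ heavy}}\delta_j\ \ge\ \frac\kappa{b^2}-O(K\rho^3). \tag{8}$$
Since $\Delta\le2K\rho^2$, this also shows $b=\Omega(\rho)$.

**The cost of flatness.** Choose an exposed $\theta\in[b-\rho^2,b]$. For small $\rho$, we have $\theta=\Theta(\rho)$ and $\sqrt\theta\le\frac12$. Since $1/K\le\rho^4$, the interval $[\sqrt\theta/2,\sqrt\theta]$ contains a multiple of $\frac1{2K}$.

Lemma 4(b) now gives $\delta_j\ge b^2/16-O(\rho^3)$ for all but at most $t$ clients. At least $K-O(K\rho^3)$ of these clients are not heavy. Adding their contribution to (8),
$$\Delta\ \ge\ \frac\kappa{b^2}+\frac{Kb^2}{16}-O(K\rho^3)\ \ge\ \frac12\sqrt{\kappa K}-O(K\rho^3).$$
This completes the proof of Theorem 2. □

### D. Proof of Corollary 4

Fix $\mathbf D$ and $\mathbf R$. Before sampling, the coordinates of the aggregate over $A$ are independent. The law of each depends only on the corresponding coordinate of $\alpha\mathbf{HD}\sum_{j\in A}\mathbf g_j$. Applying $\mathbf R$ is post-processing, which proves privacy.

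Let $\mathbf y$ be the full aggregate before sampling, divided by $\alpha$. Then $\mathbb E[\mathbf y\mid\mathbf D]=\mathbf{HDg}$ and $\mathbb E\|\mathbf y\|^2=\|\mathbf g\|^2+dV/\alpha^2$.

The matrix $\frac dm\mathbf R^T\mathbf R$ is diagonal and independent of $(\mathbf D,\mathbf y)$. Each diagonal entry has mean $1$ and second moment $(d+m-1)/m$, as computed in Lemmas 1 and 5 of [1]. Thus $\mathbb E\mathbf g'=\mathbf g$ and
$$\mathbb E\|\mathbf g'\|^2=\frac{d+m-1}m\Big(\|\mathbf g\|^2+\frac{dV}{\alpha^2}\Big).$$
Subtracting $\|\mathbf g\|^2$ gives (1). □
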